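\documentclass[a4paper, 11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Contest success functions with few sub-contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axiomatizations of contest success functions (CSFs) with headstarts impose Luce's choice axiom on every sub-contest. For continuous and strictly monotone CSFs with $n\geq3$ contestants, this paper determines exactly which families of sub-contests are enough to obtain the same functional forms for the full contest. Under relative homogeneity of counterfactual deviation, the smallest such family has $\min\{m:\binom{m}{\lfloor m/2\rfloor}\geq n\}$ members. Under symmetric counterfactual deviation it has $\lceil\log_2(n+1)\rceil$ members, and under no advantageous reallocation it has two. Every insufficient family admits an explicit non-logit counterexample. If all sub-contests are duels, the three axioms require, respectively, a connected graph without leaves, a connected graph, and a graph without isolated vertices. We also treat positive headstarts, two-player contests, and partial allocation.
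\end{abstract}

\section{Introduction}
Lobbying, research races, and promotion tournaments are commonly modeled as contests, in which sunk efforts buy chances of winning. A contest success function (CSF) specifies those chances. Most applications use the logit form $p_i(x)=f_i(x_i)/\sum_j f_j(x_j)$, often with the power impact function of \citet{tullock1980}. A positive value of $f_i(0)$ is a headstart.

The usual justification of the logit form is the choice axiom of \citet{luce1959} (LCA), which asks each sub-contest to agree with the full contest. \citet{skaperdas1996} introduces this approach for anonymous contests, \citet{clark1998} treat asymmetric ones, and \citet{blavatskyy2010} allows draws. The work closest to ours is \citet{yu2025}, who combines LCA and strict monotonicity with each of three further axioms. Relative homogeneity of counterfactual deviation (d-RH) gives $f_i(x_i)=b_i+a_ix_i^r$. Symmetric counterfactual deviation (d-SYM) gives $f_i(x_i)=b_i+g(x_i)$. No advantageous reallocation (NAR) gives $f_i(x_i)=b_i+x_i$.

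In these three theorems LCA is a list of $2^n-n-2$ assumptions, one for each proper sub-contest. Each says that the relative chances within a group do not respond to the efforts of outsiders. This may be credible, or checked, for some groups and not for others. Dropping the entire list, as in the usual test of independence of axioms, does not show which of its items matter.

This paper determines how far the list can be shortened. We impose LCA only on a given family of sub-contests, called a schedule. For continuous and strictly monotone CSFs with $n\geq3$, we find the necessary and sufficient condition on the schedule for each characterization of the full contest to survive. Table \ref{tab:summary} collects the answers, where
\[
\sigma(n)=\min\Big\{m:\binom{m}{\lfloor m/2\rfloor}\geq n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1).
\]
With twenty contestants, for example, LCA covers more than a million sub-contests. Yu's three theorems need six, five, and two of them, and no smaller choice works.

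\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Added axiom & Condition on the schedule & Least size & Condition on a graph of duels\\
\hline
none & doubly connected & $\sigma(n)$; $5$ if $n=5$ & 2-connected\\
d-RH & interlocking, separating & $\sigma(n)$ & connected, no leaf\\
d-SYM & interlocking & $\lceil\log_2(n+1)\rceil$ & connected\\
NAR & covering & $2$ & no isolated vertex\\
\hline
\end{tabular}
\caption{Schedules that force the logit form, given continuity, strict monotonicity, and $n\geq3$. The conditions are defined in Section \ref{sec:cond}.}
\label{tab:summary}
\end{table}

The four conditions are all different. Under the full LCA, each added axiom only selects the impact functions. The table shows that each also does part of the work of LCA, and says exactly which part. The lower bounds come from closed-form CSFs in which effort helps the contestant who exerts it and hurts every active rival.

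We know of no earlier lower bound on the number of sub-contests. The most economical earlier formulation known to us is that of \citet{clark1998}, whose independence axiom in effect uses the $n$ sub-contests that omit one contestant. In random choice, \citet{alos2025} and \citet{rodrigues2025} characterize the Luce rule on an arbitrary collection of menus. Their alternatives carry no efforts, and the issue is whether one vector of weights fits all menus. Here the full contest supplies such a vector at every effort profile, and the issue is whether each weight depends on own effort alone. \citet{ju2013} restricts a different axiom, reallocation-proofness, to an arbitrary network.

Several ingredients are classical. Deriving global separability from overlapping separable sets is the idea of \citet{gorman1968}. Counting separating families by binary codes goes back to \citet{renyi1961}, and \citet{spencer1970} derives the number $\sigma(n)$ for completely separating families from the theorem of \citet{sperner1928}. One of our counterexamples is a nested logit \citep{mcfadden1978}. The first step of our argument for NAR is the known affine representation of reallocation-proof rules \citep{moulin1987,ju2007}.

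Section \ref{sec:ax} sets up the model and states the main theorem, on d-RH. Section \ref{sec:more} turns to d-SYM and NAR. Section \ref{sec:head} examines how prior knowledge of headstarts changes the bound. Section \ref{sec:partial} allows partial allocation, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Axiomatization}\label{sec:ax}
The set of contestants is $N=\{1,\dots,n\}$, with $n\geq3$ except in Proposition \ref{prop:two}. Effort profiles lie in $X=\R_+^N\setminus\{\mathbf 0\}$, and $X^\circ=\R_{++}^N$ is its interior. A contestant with positive effort is active. A CSF is a map $p:X\to[0,1]^N$ with $\sum_ip_i=1$. For $M\subseteq N$, we write $x^M$ for the restriction of $x$ to $M$, $x(M)=\sum_{i\in M}x_i$, and $p_M=\sum_{i\in M}p_i$. The profile $\tau_{ij}x$ is $x$ with the efforts of $i$ and $j$ exchanged.

A CSF is \emph{logit} if
\begin{equation}\label{eq:logit}
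p_i(x)=\frac{f_i(x_i)}{\sum_{j\in N}f_j(x_j)}\qquad\text{for all }i\in N,\ x\in X,
\end{equation}
for some strictly increasing functions $f_j:\R_+\to\R_+$.

\begin{definition}
A \emph{schedule} $\M$ is a family of sets $M\subset N$ with $2\leq|M|\leq n-1$, called sub-contests. Its size is the number of its members. A sub-contest with two contestants is a \emph{duel}.
\end{definition}

\subsection{Standard axioms}
Three axioms are maintained.

\medskip
\noindent\textbf{Continuity (CON)}: $p$ is continuous on $X$.

\medskip
\noindent\textbf{Strict monotonicity (SM)}: If $p_i(x)<1$ and $x_i'>x_i$, then $p_i(x_i',x_{-i})>p_i(x)$.

\medskip
\noindent\textbf{Luce's choice axiom on $\M$ ($\M$-LCA)}: Each $M\in\M$ has a CSF $p^M$ such that
\[
p_i(x)=p_i^M(x^M)\,p_M(x)\qquad\text{for all }i\in M\text{ and all }x\in X\text{ with }x^M\neq\mathbf 0.
\]

The usual LCA is the case in which $\M$ contains every sub-contest. If $p$ is logit, then $\M$-LCA gives each scheduled sub-contest the logit form with the same impact functions. Unscheduled sub-contests play no role. CON asks nothing at the origin, so Tullock CSFs satisfy it. It is not one of the formal axioms in \citet{yu2025}, but our main theorem fails without it (Appendix \ref{apx:con}).

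Our counterexamples also have the following property, which is often made part of SM.

\medskip
\noindent\textbf{Rival monotonicity (RM)}: If $j\neq i$ and $x_i'>x_i$, then $p_j(x_i',x_{-i})\leq p_j(x)$, with strict inequality when $p_j(x)>0$.

\subsection{Three further axioms}
For $i\neq j$, \citet{yu2025} defines the counterfactual deviation
\[
d_{ij}(x)=1-\frac{p_j(x)}{p_j(0,x_{-i})},
\]
provided that $(0,x_{-i})\in X$ and the denominator is positive. It is the fraction of $j$'s chance that $i$'s effort takes away.

\medskip
\noindent\textbf{Relative homogeneity of counterfactual deviation (d-RH)}: If $d_{ij}(x),d_{ji}(x)>0$ and $\lambda>0$, then $d_{ij}(\lambda x)/d_{ji}(\lambda x)=d_{ij}(x)/d_{ji}(x)$.

\medskip
\noindent\textbf{Symmetric counterfactual deviation (d-SYM)}: $d_{ij}(x)=d_{ji}(\tau_{ij}x)$ whenever both sides are defined.

\medskip
\noindent\textbf{No advantageous reallocation (NAR)}: Changing $x_i$ and $x_j$ while keeping $x_i+x_j$ fixed leaves $p_k$ unchanged for all $k\notin\{i,j\}$.

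\medskip
Within the logit class their content is known.

\begin{lemma}[{\citealp[Theorems 1--3]{yu2025}}]\label{lem:yu}
A logit CSF satisfies d-RH, d-SYM, or NAR if and only if its impact functions can be taken to be, respectively,
\[
f_i(x_i)=b_i+a_ix_i^r,\qquad f_i(x_i)=b_i+g(x_i),\qquad f_i(x_i)=b_i+x_i,
\]
where $b_i\geq0$, $a_i>0$, $r>0$, and $g$ is strictly increasing with $g(0)=0$.
\end{lemma}

We recall why the first two forms are necessary, since the argument involves only two contestants and is used again below. Put $F_i=f_i-f_i(0)$. On $X^\circ$ we have $d_{ij}(x)=F_i(x_i)/\sum_kf_k(x_k)$. Thus d-SYM at $x_i=x_j$ gives $F_i=F_j$. Under d-RH, $F_i(\lambda s)/F_i(s)=F_j(\lambda t)/F_j(t)$ for all $s,t>0$. This common value is a multiplicative and strictly increasing function of $\lambda$, hence equals $\lambda^r$ for some $r>0$ \citep{aczel1966}.

\subsection{Conditions on schedules and their comparison}\label{sec:cond}
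A set $M$ \emph{crosses} a set $B$ if $M\cap B$, $M\setminus B$, and $B\setminus M$ are all nonempty.

\begin{definition}
A schedule $\M$ is
\begin{enumerate}[label=(\alph*)]
\item \emph{covering} if every contestant belongs to some $M\in\M$;
\item \emph{interlocking} if every $B\subset N$ with $2\leq|B|\leq n-1$ is crossed by some $M\in\M$;
\item \emph{separating} if for all $i\neq k$ some $M\in\M$ contains $i$ and omits $k$;\footnote{In combinatorics such a family is called completely separating.}
\item \emph{doubly connected} if, for every $k$ and every partition of $N\setminus\{k\}$ into two nonempty parts, some $M\in\M$ omits $k$ and meets both parts.
\end{enumerate}
\end{definition}

A doubly connected schedule is separating: take $\{i\}$ as one part. It is also interlocking: given $B$, choose $k\in B$ and take the parts $B\setminus\{k\}$ and $N\setminus B$. An interlocking schedule is covering, because a set crossing $N\setminus\{k\}$ contains $k$. Hence
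\[
\text{doubly connected}\ \Rightarrow\ \text{interlocking and separating}\ \Rightarrow\ \text{interlocking}\ \Rightarrow\ \text{covering}.
\]

A schedule of duels is a graph on $N$. It is covering if and only if no vertex is isolated, and separating if and only if all degrees are at least two. It is doubly connected if and only if it is 2-connected, that is, connected after the deletion of any one vertex. An edge crosses a set $B$ with $|B|\geq2$ exactly when it leaves $B$. Since every partition of $N$ in two has a part with at least two members, the graph is interlocking if and only if it is connected. Two triangles with a common vertex, a path, and two disjoint edges show that none of the three implications can be reversed.

The benchmark is the case with no further axiom.

\begin{proposition}\label{prop:logit}
CON, SM, and $\M$-LCA imply the logit form if and only if $\M$ is doubly connected. The least size of such a schedule is $\sigma(n)$ if $n\neq5$, and is $5=\sigma(5)+1$ if $n=5$.
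\end{proposition}

The proof is in Appendix \ref{apx:logit}.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
CON, SM, $\M$-LCA, and d-RH imply that
\begin{equation}\label{eq:main}
p_i(x)=\frac{b_i+a_ix_i^r}{\sum_{j\in N}(b_j+a_jx_j^r)}
\end{equation}
for some $r>0$, $a_j>0$, and $b_j\geq0$, if and only if $\M$ is interlocking and separating. The least size of such a schedule is $\sigma(n)$ for every $n\geq3$. For every other schedule, some non-logit CSF satisfies the four axioms and RM.
\end{theorem}

\begin{proof}[Sketch of proof]
Call a contestant neutral if her effort does not affect the odds between any two rivals. The CSF is logit when everyone is neutral. The (if) part has three steps. Step 1 uses separation to factor the weight of a neutral contestant into a function of her own effort and a function of other efforts. Step 2 shows that, for two neutral contestants, d-RH makes the ratio of the second factors scale-invariant. That ratio stays continuous when the other efforts vanish, so it is constant. Hence no outsider affects the odds between neutral contestants. Step 3 uses interlocking to conclude that everyone is neutral. The (only if) part constructs one CSF for each way in which the condition can fail.
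\end{proof}

The full proof is in Appendix \ref{apx:main}. For an illustration with five contestants, the schedule
\begin{equation}\label{eq:five}
\{1,2,5\},\quad\{3,4,5\},\quad\{1,3\},\quad\{2,4\}
\end{equation}
is interlocking and separating. It is not doubly connected: the choice axiom alone lets contestant 5 tilt the odds between the groups $\{1,3\}$ and $\{2,4\}$. By Theorem \ref{thm:main}, d-RH excludes such a tilt.

\section{Other specifications with headstarts}\label{sec:more}
\subsection{Fairness axioms}
\noindent\textbf{Anonymity (ANY)}: Permuting the efforts permutes the winning probabilities in the same way.

\medskip
Under ANY one sub-contest is enough. The choice axiom passes from it to all sub-contests of the same size, and these form a doubly connected schedule. With d-SYM in place of ANY, the number required grows with $n$.

\begin{theorem}\label{thm:sym}
CON, SM, $\M$-LCA, and d-SYM imply that
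\begin{equation}\label{eq:sym}
p_i(x)=\frac{b_i+g(x_i)}{\sum_{j\in N}[b_j+g(x_j)]}
\end{equation}
for some $b_j\geq0$ and strictly increasing $g$ with $g(0)=0$, if and only if $\M$ is interlocking. The least size of such a schedule is $\lceil\log_2(n+1)\rceil$. For every other schedule and every strictly positive probability vector $b$, some non-logit CSF satisfies the four axioms and RM, and has $p(x)\to b$ as $x\to\mathbf 0$.
\end{theorem}

The lower bound thus holds whatever the positive headstarts are, equal or unequal. Two contestants behave differently. There are then no proper sub-contests, and \citet{yu2025} obtains two-player forms by embedding the pair in a larger contest. Under d-SYM, the embedding is unnecessary whenever the two are treated unequally.

\begin{proposition}\label{prop:two}
Let $n=2$. If CON, SM, and d-SYM hold and ANY fails, then $p$ has the form \eqref{eq:sym} with $b_1\neq b_2$. If d-RH also holds, one can take $g(s)=s^r$ for some $r>0$.
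\end{proposition}

Both proofs are in Appendix \ref{apx:sym}.

\subsection{No advantageous reallocation}
\begin{theorem}\label{thm:nar}
CON, SM, $\M$-LCA, and NAR imply that
\begin{equation}\label{eq:nar}
p_i(x)=\frac{b_i+x_i}{\sum_{j\in N}(b_j+x_j)}
\end{equation}
for some $b_j\geq0$, if and only if $\M$ is covering. The least size of such a schedule is $2$. For every other schedule, some non-logit CSF satisfies the four axioms and RM.
\end{theorem}

The proof is in Appendix \ref{apx:nar}. Counting edges in the graphs of Section \ref{sec:cond} gives the bounds for duels.

\begin{corollary}
Among schedules of duels, the least size for which the implication holds is $n$ in Proposition \ref{prop:logit} and Theorem \ref{thm:main}, $n-1$ in Theorem \ref{thm:sym}, and $\lceil n/2\rceil$ in Theorem \ref{thm:nar}.
\end{corollary}

\section{Zero and positive headstarts}\label{sec:head}
The family \eqref{eq:main} contains CSFs with and without headstarts. Ruling headstarts out by the classical homogeneity axiom saves no sub-contest.

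\medskip
\noindent\textbf{Homogeneity (HOM)}: $p(\lambda x)=p(x)$ for all $x\in X$ and $\lambda>0$.

\begin{corollary}
CON, SM, $\M$-LCA, and HOM imply the asymmetric Tullock form, that is, \eqref{eq:main} with all $b_j=0$, if and only if $\M$ is interlocking and separating.
\end{corollary}

Indeed, HOM implies d-RH. If \eqref{eq:main} satisfies HOM, replacing $x$ by $\lambda x$ and letting $\lambda\to\infty$ removes the $b_j$. Conversely, both counterexamples used for Theorem \ref{thm:main} satisfy HOM.

Assuming in advance that every contestant has a headstart does lower the bound.

\medskip
\noindent\textbf{Positive headstarts (PH)}: $p_i(x)>0$ for all $i\in N$ and $x\in X$.

\begin{proposition}\label{prop:ph}
Let $\M=\{N\setminus\{1\},N\setminus\{2\}\}$. Then CON, SM, RM, PH, $\M$-LCA, and d-RH imply \eqref{eq:main} with all $b_j>0$.
\end{proposition}

The proof is in Appendix \ref{apx:ph}. We do not claim that two is the minimum under these extra assumptions. The proposition shows that, among CSFs satisfying RM, the growth of the bound in Theorem \ref{thm:main} comes from allowing inactive contestants to have no chance. The counterexamples for Proposition \ref{prop:logit} and Theorems \ref{thm:sym} and \ref{thm:nar} satisfy both RM and PH, so those bounds are unaffected.

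\section{Partial allocation}\label{sec:partial}
Following \citet{blavatskyy2010} and \citet{yu2025}, suppose now only that $\sum_ip_i\leq1$, and let $p_0=1-\sum_{i\in N}p_i$ be the probability that nobody wins. In this section a schedule may also contain singletons. Yu's replacement for LCA is restricted to a schedule as follows.

\medskip
\noindent\textbf{Independence of irrelevant efforts on $\M$ ($\M$-IIE)}: For all $i\in M\in\M$ there is $g_i^M:\R_+^M\to[0,1]$ such that $p_i(x)=g_i^M(x^M)[p_0(x)+p_M(x)]$ on $X$.

\begin{theorem}\label{thm:iie}
With partial allocation allowed, CON, SM, and $\M$-IIE imply that
\[
p_i(x)=\frac{f_i(x_i)}{z+\sum_{j\in N}f_j(x_j)}
\]
for some $z\geq0$ and strictly increasing $f_j\geq0$, if and only if $\M$ is doubly connected.
\end{theorem}

The proof is in Appendix \ref{apx:iie}. Singletons contribute nothing to double connectivity, so the least size is the one in Proposition \ref{prop:logit}.

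\section{Concluding remarks}\label{sec:conc}
For continuous CSFs, each of the four theorems of \citet{yu2025} determines the full contest from $O(\log n)$ suitably chosen instances of its independence axiom. We have identified all the choices that work and constructed a counterexample for every choice that does not.

The results rank d-RH, d-SYM, and NAR by how much of the choice axiom they can replace. They also say what goes undetected when too few sub-contests are examined. One contestant may tilt the odds between two groups. One contestant's weight may depend on a rival who is present whenever she is. A group may form a nest, or one contestant's headstart may vary with total effort. Each counterexample in the Appendix for an insufficient schedule is of one of these four kinds.

\appendix
\section{Proofs}
\subsection{Proofs of Proposition \ref{prop:logit} and Theorem \ref{thm:main}}
\subsubsection{Four lemmata}
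A nonempty set $K\subseteq N$ is \emph{autonomous} if, for all $i,j\in K$, the ratio $p_i/p_j$ on $X^\circ$ depends only on $x^K$. Singletons are autonomous. Contestant $k$ is \emph{neutral} if $N\setminus\{k\}$ is autonomous. The ratios are well defined by part (a) of the next lemma.

\begin{lemma}\label{lem:basic}
Assume CON, SM, and $\M$-LCA.
\begin{enumerate}[label=(\alph*)]
\item If $x_i>0$, then $p_i(x)>0$. If some rival is active, $p_i$ is strictly increasing in $x_i\in\R_+$.
\item Every $M\in\M$ is autonomous. So is the union of two autonomous sets that intersect.
\item The CSF is logit if and only if every contestant is neutral.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $x_i>0$ and $p_i(x)=0$. By CON, a slightly smaller effort gives $i$ a probability below one, and by SM that probability is negative. This is impossible. If a rival is active, it follows that $p_i<1$, so SM applies.

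(b) For $i,j\in M\in\M$, we have $p_i/p_j=p_i^M/p_j^M$ on $X^\circ$. For the union, take a common member $k$ and write $p_i/p_j=(p_i/p_k)(p_k/p_j)$.

(c) Under \eqref{eq:logit} everyone is neutral. Conversely, if everyone is neutral, then $p_i/p_j=\rho_{ij}(x_i,x_j)$ on $X^\circ$. For $s\geq0$ and $k\neq i$, put
\[
f_i(s)=p_k(\mathbf 1)\,\frac{p_i(s,\mathbf 1_{-i})}{p_k(s,\mathbf 1_{-i})}.
\]
This function is continuous, and positive for $s>0$. It does not depend on the choice of $k$, because $i$ is neutral. For distinct $i,j,k$ and $s,t>0$,
\begin{equation}\label{eq:ratio}
\rho_{ij}(s,t)=\frac{\rho_{ik}(s,1)}{\rho_{jk}(t,1)}=\frac{f_i(s)}{f_j(t)}.
\end{equation}
Since probabilities sum to one, \eqref{eq:logit} holds on $X^\circ$, and by CON on $X$. By (a), each $f_i$ is strictly increasing.
\end{proof}

The next lemma reduces both Theorems \ref{thm:main} and \ref{thm:sym} to a statement about two neutral contestants.

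\begin{lemma}\label{lem:pair}
Assume CON, SM, and $\M$-LCA, with $\M$ interlocking. If $\{i,j\}$ is autonomous whenever $i$ and $j$ are neutral, then $p$ is logit.
\end{lemma}

\begin{proof}
We first show that every autonomous set $K\neq N$ omits a neutral contestant. Enlarge $K$ to be maximal among autonomous sets other than $N$, and put $D=N\setminus K$. If $|D|\geq2$, some $M\in\M$ crosses $D$. Then $M$ meets $K$, so $K\cup M$ is autonomous. It is strictly larger than $K$ because $M\cap D\neq\varnothing$, and differs from $N$ because $D\setminus M\neq\varnothing$. This contradicts maximality. So $D$ consists of one contestant, who is neutral by definition.

Let $F$ be the set of neutral contestants. Taking $K$ to be a singleton shows that $F$ is nonempty. By hypothesis $F$ is autonomous. It omits no neutral contestant, so $F=N$. Apply Lemma \ref{lem:basic}(c).
\end{proof}

The counterexamples for insufficient schedules are all built from weights.

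\begin{lemma}\label{lem:weights}
For $j\in N$, let $w_j:X\to\R_+$ be continuous, positive when $x_j>0$, and nonincreasing in $x_l$ for all $l\neq j$. Suppose $W=\sum_jw_j$ is strictly increasing in every effort. Then $p=w/W$ satisfies CON, RM, and SM. It satisfies $\M$-LCA if, for all $j\in M\in\M$, the share $w_j/\sum_{l\in M}w_l$ depends only on $x^M$ when $x^M\neq\mathbf 0$.
\end{lemma}

\begin{proof}
CON and RM are immediate. If $p_i(x)<1$, some rival has positive probability. By RM, an increase in $x_i$ then strictly lowers the rivals' total, which gives SM. For the last claim, define $p_j^M$ as the stated share.
\end{proof}

For a schedule $\{M_1,\dots,M_m\}$, the \emph{code} of contestant $i$ is $c(i)=\{a:i\in M_a\}$. Conversely, an assignment of codes defines the sets $M_a=\{i:a\in c(i)\}$.

\begin{lemma}\label{lem:count}
Every separating schedule has size at least $\sigma(n)$. For $n\neq5$, some doubly connected schedule has size $\sigma(n)$. For $n=5$, the least size of a doubly connected schedule is five, and \eqref{eq:five} is interlocking and separating.
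\end{lemma}

\begin{proof}
A schedule is separating exactly when no contestant's code is contained in another's. By the theorem of \citet{sperner1928}, a family of pairwise incomparable subsets of an $m$-element set has at most $\binom m{\lfloor m/2\rfloor}$ members. This gives the lower bound, as in \citet{spencer1970}.

A cycle of $n$ duels is doubly connected. This settles $n=3,4$, where $\sigma(n)=n$, and gives the upper bound for $n=5$.

Let $n\geq6$, $m=\sigma(n)$, and $h=\lceil m/2\rceil$. We choose $n$ distinct codes of size $h$ in $\mathbb Z_m$, including the $m$ arcs $\{a,a+1,\dots,a+h-1\}$, so that every two elements of $\mathbb Z_m$ lie in a common code. For $n=6$ we have $m=4$, and we take all six pairs. For odd $m$ the arcs already contain all pairs. For even $m\geq6$ they miss only the $m/2$ antipodal pairs, so at most $3m/2$ codes are needed. These prescribed codes number at most $n$: if $m=5$ then $n\geq7$, and if $m\geq6$ then
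\[
n>\binom{m-1}{\lfloor(m-1)/2\rfloor}\geq\binom{m-1}2\geq\frac{3m}2.
\]
Since $n\leq\binom mh$, the remaining codes can be chosen arbitrarily. The arcs ensure $2\leq|M_a|\leq n-1$. The schedule is separating, and any two of its members intersect. Now partition $N\setminus\{k\}$ into two nonempty parts. By separation, each part meets a member that omits $k$. If no such member met both parts, two members would be disjoint. So the schedule is doubly connected.

Let $n=5$, and suppose a doubly connected schedule has four members. An incomparable family of subsets of $\{1,2,3,4\}$ that contains a singleton has at most $1+3$ members. By complementation the same holds if it contains a triple. So the codes are five of the six pairs. Let $\{a,a'\}$ be the missing pair, and let $k$ have the complementary code. The only members that omit $k$ are $M_a$ and $M_{a'}$, and they are disjoint. Taking $M_a$ as one part contradicts double connectivity.

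Finally, the codes of \eqref{eq:five} are five distinct pairs, so it is separating. Suppose $|B|\geq2$ and no member crosses $B$. Then $B$ meets one of the two duels, and must contain it. Each triple meets that duel without containing it, so it meets $B$ without containing $B$. Both triples therefore lie in $B$, and $B=N$. Thus \eqref{eq:five} is interlocking.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:logit}}\label{apx:logit}
(if) Fix $k$, and let $A$ be a maximal autonomous subset of $N\setminus\{k\}$. If $A\neq N\setminus\{k\}$, some $M\in\M$ omits $k$, meets $A$, and is not contained in $A$. Then $A\cup M$ is a larger autonomous subset. So $k$ is neutral, and Lemma \ref{lem:basic}(c) applies.

(only if) Let $N\setminus\{k\}$ be partitioned into nonempty sets $A$ and $A'$, with no member of $\M$ omitting $k$ and meeting both. Put
\begin{equation}\label{eq:exA}
w_j(x)=\frac{(2-e^{-x_j})\,e^{-x_k}}{2n}\quad(j\in A),\qquad w_j(x)=1+x_j\quad(j\notin A).
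\end{equation}
Here $\partial W/\partial x_k\geq1-|A|/n>0$, and the other monotonicity conditions of Lemma \ref{lem:weights} are clear. If $M\in\M$ contains $k$ or lies in $A'$, its members' weights depend only on $x^M$. Otherwise $M\subseteq A$, and the factor $e^{-x_k}$ cancels from the shares. So CON, SM, RM, and $\M$-LCA hold. The odds between a member of $A$ and a member of $A'$ depend on $x_k$, so the CSF is not logit.

The least size is given by Lemma \ref{lem:count}.\qed

\subsubsection{Main proof}\label{apx:main}
(if) Let $i\neq j$ be neutral. Put $R=N\setminus\{i,j\}$ and write $x=(s,t,y)$, where $s=x_i$, $t=x_j$, and $y=x^R$. On $X^\circ$, neutrality makes $p_i/p_R$ independent of $t$ and $p_j/p_R$ independent of $s$. Call these ratios $u(s,y)$ and $v(t,y)$. By CON, for all $s,t\geq0$ and $y\in\R_{++}^R$,
\begin{equation}\label{eq:uv}
p_i=\frac{u(s,y)}Q,\qquad p_j=\frac{v(t,y)}Q,\qquad p_R=\frac1Q,\qquad Q=1+u(s,y)+v(t,y).
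\end{equation}
By Lemma \ref{lem:basic}(a), $u$ is strictly increasing in $s$, and $v$ in $t$. Put $U(s,y)=u(s,y)-u(0,y)$ and $V(t,y)=v(t,y)-v(0,y)$. On $X^\circ$,
\begin{equation}\label{eq:dUV}
d_{ij}=U/Q>0,\qquad d_{ji}=V/Q>0.
\end{equation}

Step 1: We factor $u$ and $v$. Fix $k\in R$. By separation, some $M\in\M$ contains $i$ and omits $k$. Choose $l\in M\setminus\{i\}$, possibly $l=j$. On $X^\circ$,
\[
u=\frac{p_i}{p_l}\cdot\frac{p_l}{p_R}.
\]
The first factor is independent of $x_k$, since $M$ is autonomous. The second is independent of $s$, since $i$ is neutral. Hence $u(s,y)/u(1,y)$ is independent of $y_k$. This holds for every $k\in R$, extends to $s=0$ by CON, and applies equally to $v$. Therefore
\begin{equation}\label{eq:factor}
u(s,y)=f(s)\,u(1,y),\qquad v(t,y)=g(t)\,v(1,y)
\end{equation}
for some strictly increasing functions $f$ and $g$.

Step 2: We show that \eqref{eq:factor} and d-RH make $\{i,j\}$ autonomous. Define
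\[
\psi(y)=\frac{p_i(1,1,y)}{p_j(1,1,y)},\qquad \theta(\lambda)=\frac{f(\lambda)-f(0)}{g(\lambda)-g(0)}>0.
\]
By CON and Lemma \ref{lem:basic}(a), $\psi$ is continuous and positive on all of $\R_+^R$, including $y=\mathbf 0$. By \eqref{eq:dUV} and \eqref{eq:factor}, d-RH at the profile $(1,1,y)$ reads
\[
\theta(\lambda)\,\psi(\lambda y)=\theta(1)\,\psi(y)\qquad(\lambda>0,\ y\in\R_{++}^R).
\]
Letting $y\to\mathbf 0$ gives $\theta(\lambda)=\theta(1)$. Hence $\psi(\lambda y)=\psi(y)$, and letting $\lambda\to0$ gives $\psi(y)=\psi(\mathbf 0)$. So $p_i/p_j=\psi(\mathbf 0)f(s)/g(t)$ on $X^\circ$.

Step 3: Since $\M$ is interlocking, Lemma \ref{lem:pair} shows that $p$ is logit. Lemma \ref{lem:yu} gives \eqref{eq:main}.

(only if) Case 1: $\M$ is not separating. There are $i\neq k$ such that every member containing $i$ contains $k$. Put
\[
w_i(x)=\frac{x_i^2}{x_i+x_k},\qquad w_j(x)=x_j\quad(j\neq i),
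\]
with $w_i=0$ when $x_i=x_k=0$. The bound $0\leq w_i\leq x_i$ gives continuity. The weight $w_i$ is strictly increasing in $x_i$ and nonincreasing in $x_k$, and $\partial W/\partial x_k=1-x_i^2/(x_i+x_k)^2>0$ for $x_k>0$. In each $M\in\M$ the members' weights depend only on $x^M$. So Lemma \ref{lem:weights} applies. For $j\notin\{i,k\}$ the ratio $p_i/p_j$ depends on $x_k$, so the CSF is not logit.

Case 2: $\M$ is not interlocking. Some $B$ with $2\leq|B|\leq n-1$ is crossed by no member. With $\|\cdot\|$ the Euclidean norm, take the nested logit weights
\[
w_j(x)=\frac{x_j^2}{\|x^B\|}\quad(j\in B),\qquad w_j(x)=x_j\quad(j\notin B),
\]
with $w_j=0$ for $j\in B$ when $x^B=\mathbf 0$. Again $0\leq w_j\leq x_j$, and $W=\|x^B\|+x(N\setminus B)$ is strictly increasing. Every $M\in\M$ contains $B$, is disjoint from $B$, or lies in $B$. In the first two cases its members' weights depend only on $x^M$. In the third, $\|x^B\|$ cancels from the shares. So Lemma \ref{lem:weights} applies. The odds between a member of $B$ and an outsider depend on the other efforts in $B$, so the CSF is not logit.

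In both cases the CSF satisfies HOM. Hence $d_{ij}(\lambda x)=d_{ij}(x)$ for all pairs, and d-RH holds.

The least size is given by Lemma \ref{lem:count}, since doubly connected schedules are interlocking and separating.\qed

\subsubsection{The role of continuity}\label{apx:con}
Let $n=4$, and let $\M$ be the cycle $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, which is doubly connected. Put $p_i(x)=x_i^2/\sum_jx_j^2$ if the active contestants are exactly 1 and 3, and $p_i(x)=x_i/x(N)$ otherwise. SM and HOM hold. At an exceptional profile each scheduled duel has exactly one active member, so $\M$-LCA holds with $p_i^M=x_i/x(M)$. The ratio $p_1/p_3$ can change when contestant 2 becomes active, so this CSF is not logit.

\subsection{Proofs of Theorem \ref{thm:sym} and Proposition \ref{prop:two}}\label{apx:sym}
By Lemma \ref{lem:basic}(a), whose proof also works for $n=2$, all deviations are defined on $X^\circ$. There d-SYM says that $p_j(x)/p_i(\tau_{ij}x)$ equals its value at $(0,x_{-i})$. In particular,
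\begin{equation}\label{eq:swap}
p_j(x)/p_i(\tau_{ij}x)\quad\text{is independent of }x_i.
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:sym}}
(if) Let $i\neq j$ be neutral and let $k\notin\{i,j\}$. Fix all remaining efforts at positive levels, and write $(s,t,z)=(x_i,x_j,x_k)\in\R_{++}^3$. Put $L(s,t,z)=\log p_k$. By neutrality of $j$ and of $i$,
\[
\log p_i=L(s,t,z)+\alpha(s,z),\qquad\log p_j=L(s,t,z)+\beta(t,z)
\]
for some functions $\alpha$ and $\beta$. Applying \eqref{eq:swap} to the three pairs gives
\begin{align*}
L(s,t,z)+\beta(t,z)-L(t,s,z)-\alpha(t,z)&\quad\text{is independent of }s,\\
L(s,t,z)+\alpha(s,z)-L(z,t,s)&\quad\text{is independent of }z,\\
L(s,t,z)+\beta(t,z)-L(s,z,t)&\quad\text{is independent of }z.
\end{align*}
Evaluate these at $s=t$, $z=s$, and $z=t$, respectively. For all $s,t,z>0$ we obtain
\begin{align}
L(s,t,z)&=L(t,s,z),\label{eq:s1}\\
\alpha(s,z)-\alpha(s,s)&=L(z,t,s)-L(s,t,z),\label{eq:s2}\\
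\beta(t,z)-\beta(t,t)&=L(s,z,t)-L(s,t,z).\label{eq:s3}
\end{align}
By \eqref{eq:s1}, and then \eqref{eq:s2} with $t$ and $z$ exchanged,
\[
L(z,t,s)-L(s,z,t)=L(t,z,s)-L(s,z,t)=\alpha(s,t)-\alpha(s,s).
\]
Subtracting \eqref{eq:s3} from \eqref{eq:s2} therefore yields
\[
\log(p_i/p_j)=\alpha(s,z)-\beta(t,z)=\alpha(s,t)-\beta(t,t),
\]
which is independent of $x_k$. Since $k$ was arbitrary, $\{i,j\}$ is autonomous. Lemmata \ref{lem:pair} and \ref{lem:yu} give \eqref{eq:sym}.

(only if) Let $B$, with $2\leq|B|\leq n-1$, be crossed by no member of $\M$. Given the positive probability vector $b$, put $h(T)=[b(B)+T]/[b(B)+2T]$, which is strictly decreasing, and
\[
w_j(x)=(b_j+2x_j)\,h(x(B))\quad(j\in B),\qquad w_j(x)=b_j+x_j\quad(j\notin B).
\]
Then $W=1+x(N)$, and $p(x)\to b$ as $x\to\mathbf 0$. Exactly as in Case 2 above, Lemma \ref{lem:weights} applies and the CSF is not logit. For $i\neq j$,
\[
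1-d_{ij}(x)=\frac{W-x_i}{W}\times
\begin{cases}
h(x(B))/h(x(B)-x_i)&\text{if }i,j\in B,\\
1&\text{otherwise.}
\end{cases}
\]
Exchanging the two efforts preserves $W$, and preserves $x(B)$ if $i,j\in B$. So $d_{ji}(\tau_{ij}x)=d_{ij}(x)$, and d-SYM holds.

(least size) In an interlocking schedule of size $m$, every pair of contestants is crossed, so the codes are distinct. They are nonempty because the schedule is covering. Hence $n\leq2^m-1$.

Conversely, let $m=\lceil\log_2(n+1)\rceil$. Then $m\geq2$ and $m+1\leq n\leq2^m-1$. Assign distinct nonempty codes, including all singletons and the full set $\{1,\dots,m\}$. Let $o$ be the contestant with the full code. Each $M_a$ has between $2$ and $n-1$ members. Suppose $|B|\geq2$ and no member crosses $B$. Since codes are distinct, some $M_a$ meets $B$ without containing it, so $M_a\subseteq B$. Thus $B$ contains $o$ and the contestant with code $\{a\}$. Every other member contains the former and omits the latter, so it also lies in $B$. Hence $B=N$, and the schedule is interlocking.\qed

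\subsubsection{Proof of Proposition \ref{prop:two}}
By \eqref{eq:swap}, $p_1(s,t)=\rho(s)\,p_2(t,s)$ for all $s,t>0$, where $\rho>0$ is continuous. Write $P=p_1(s,t)$ and $P'=p_1(t,s)$, both in $(0,1)$. Then $P=\rho(s)(1-P')$ and $P'=\rho(t)(1-P)$, so
\[
[\rho(s)-1](1-P')=P+P'-1=[\rho(t)-1](1-P).
\]
Thus $\rho-1$ is everywhere positive, everywhere negative, or identically zero. The last case gives ANY on $X^\circ$, and by CON on $X$. Relabeling the contestants replaces $\rho$ by $1/\rho$, so we may assume $\rho>1$. With $f=1/(\rho-1)>0$,
\[
\frac{p_1(s,t)}{p_2(s,t)}=\frac{\rho(s)(1-P')}{1-P}=\frac{\rho(s)[\rho(t)-1]}{\rho(s)-1}=\frac{1+f(s)}{f(t)}.
\]
By SM, $f$ is strictly increasing. Extend it to zero by its limit, and set $b_2=f(0)$, $b_1=1+b_2$, and $g=f-b_2$. This gives \eqref{eq:sym} on $X^\circ$, and by CON on $X$. Under d-RH, the argument after Lemma \ref{lem:yu} gives $g(s)=as^r$, and we divide all impacts by $a$.\qed

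\subsection{Proof of Theorem \ref{thm:nar}}\label{apx:nar}
(if) Step 1: We derive the affine representation \citep[cf.][]{ju2007}. The efforts of all rivals of $j$ can be moved to one fixed rival by pairwise transfers. So NAR gives $p_j(x)=\pi_j(x_j,T)$, where $T=x(N)$. Fix $T>0$ and give three contestants $i,j,l$ the efforts $s,t,T-s-t$. A transfer from $j$ to $i$ preserves $p_i+p_j$, so
\[
\pi_i(s,T)+\pi_j(t,T)=\pi_i(s+t,T)+\pi_j(0,T)\qquad(s,t\geq0,\ s+t\leq T).
\]
Setting $s=0$ shows that $\pi_j(t,T)-\pi_j(0,T)$ is the same for all $j$. The equation then says that this continuous function of $t$ is additive on $[0,T]$, hence linear. Therefore
\[
p_j(x)=A_j(T)+\gamma(T)\,x_j,\qquad A_j(T)\geq0.
\]
If $\gamma$ vanished identically, SM would give $A_j(n+1)>A_j(n)$ for every $j$, although both vectors sum to one. Fix $T_0$ with $\gamma(T_0)\neq0$.

Step 2: Given $j$, choose $M\in\M$ containing $j$, another member $i\in M$, and $l\notin M$. Give them the efforts $x_i=s>0$, $x_j=t>0$, and $x_l=T-s-t$, with everyone else inactive. By $\M$-LCA, $p_i/p_j$ does not depend on $T$. For $s+t<\min\{T,T_0\}$, this means
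\[
[A_i(T)+\gamma(T)s]\,[A_j(T_0)+\gamma(T_0)t]=[A_i(T_0)+\gamma(T_0)s]\,[A_j(T)+\gamma(T)t].
\]
Comparing the coefficients of the monomial $s$ gives $A_j(T)=\gamma(T)b_j$, where $b_j=A_j(T_0)/\gamma(T_0)$. Summing the probabilities gives $\gamma(T)[b(N)+T]=1$ for all $T>0$. Hence $b(N)\geq0$ and $\gamma>0$, and then every $b_j\geq0$. This is \eqref{eq:nar}.

(only if) Suppose $k$ belongs to no member of $\M$. Put
\[
w_k(x)=x_k+\frac1{2+x(N)},\qquad w_j(x)=1+x_j\quad(j\neq k).
\]
Then $W=n-1+T+1/(2+T)$ is strictly increasing in $T=x(N)$, and Lemma \ref{lem:weights} applies. Each $p_j$ depends only on $x_j$ and $T$, so NAR holds. The odds between $k$ and a rival depend on third efforts, so the CSF is not logit.

Finally, one proper subset cannot cover $N$, while $N\setminus\{1\}$ and $N\setminus\{2\}$ do.\qed

\subsection{Proof of Proposition \ref{prop:ph}}\label{apx:ph}
Contestants 1 and 2 are neutral. Use the notation of Appendix \ref{apx:main} with $i=1$ and $j=2$. By PH and CON, \eqref{eq:uv} holds on all of $X$. The functions $u(s,y)$ and $v(t,y)$ are positive and continuous on the whole nonnegative orthant, origin included, because they can be evaluated at $(s,1,y)$ and $(1,t,y)$. They remain strictly increasing in $s$ and $t$. Likewise, for $k\in R$, the share $q_k=p_k/p_R$ is a positive continuous function of $y\in\R_+^R$ alone.

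By RM and PH, the deviations between any two active contestants are positive, so d-RH applies to them. Call an expression \emph{invariant} if it is unchanged when $x$ is replaced by $\lambda x$. Let $y^{(k)}$ denote $y$ with $y_k$ set to zero.

Step 1: We obtain \eqref{eq:factor} without separation. Fix $k\in R$ and put $\kappa(s,y)=u(s,y)/u(s,y^{(k)})$. For $s,y_k>0$ and $t\geq0$, \eqref{eq:uv} gives
\[
\frac{d_{k1}}{d_{1k}}=\frac{1+v(t,y)-\kappa(s,y)\,[1+v(t,y^{(k)})]}{U(s,y)}.
\]
This ratio is invariant. Subtracting its value at $t=0$ shows that
\[
\frac{V(t,y)-\kappa(s,y)\,V(t,y^{(k)})}{U(s,y)}
\]
is invariant. For $t>0$, so is $V(t,y)/U(s,y)=d_{21}/d_{12}$. Hence the positive expression $\kappa(s,y)V(t,y^{(k)})/V(t,y)$ is invariant. Dividing its values at $(s,t,y)$ and $(1,t,y)$ gives
\[
\frac{\kappa(s,y)}{\kappa(1,y)}=\frac{\kappa(\lambda s,\lambda y)}{\kappa(\lambda,\lambda y)}.
\]
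The right side tends to one as $\lambda\to0$. So $u(s,y)/u(1,y)$ is unchanged when $y_k$ is set to zero. Doing this for each $k$ in turn, and repeating the argument for $v$, gives \eqref{eq:factor}.

By Step 2 of the main proof, $u(1,y)/v(1,y)$ is a constant $\psi$. Thus $p=w/W$, where
\[
w_1=f(s),\qquad w_2=g(t)/\psi,\qquad w_k=q_k(y)/u(1,y)\quad(k\in R).
\]
These weights are positive and continuous on $\R_+^N$. The argument after Lemma \ref{lem:yu}, applied to contestants 1 and 2, gives $f(s)=f(0)+as^r$ with $a,r>0$. So $W\to\infty$ as $s\to\infty$.

Step 2: We show that each $w_l$, $l\in R$, depends only on $y_l$. This is trivial if $|R|=1$. Otherwise take distinct $k,l\in R$, write $w_R=\sum_{j\in R}w_j$, and define
\[
H_k=w_R(y)-w_R(y^{(k)}),\qquad e_k=1-\frac{w_l(y)}{w_l(y^{(k)})}<1.
\]
Define $H_l$ and $e_l$ by exchanging $k$ and $l$. RM for contestant 1 makes $w_R$ strictly increasing in each coordinate, so $H_k,H_l>0$ on $X^\circ$. There $d_{k1}=H_k/W$, $d_{l1}=H_l/W$, and $d_{1k}=d_{1l}$, so $H_k/H_l$ is invariant. Direct computation gives
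\begin{equation}\label{eq:Wd}
Wd_{kl}=e_kW+(1-e_k)H_k,\qquad Wd_{lk}=e_lW+(1-e_l)H_l.
\end{equation}
Both expressions stay positive as $s\to\infty$, so $e_k,e_l\geq0$.

Take $x,x'\in X^\circ$ with the same $y$. By \eqref{eq:Wd}, the quotient of the values of $Wd_{kl}$ at $\lambda x$ and $\lambda x'$ lies between $1$ and $W(\lambda x)/W(\lambda x')$. It therefore tends to one as $\lambda\to0$, and the same holds for $Wd_{lk}$. So the invariant ratio $\eta=d_{kl}/d_{lk}$ depends on $y$ alone. Since $W$ varies with $s$ for fixed $y$, \eqref{eq:Wd} gives
\[
e_k=\eta\,e_l,\qquad(1-e_k)H_k=\eta\,(1-e_l)H_l.
\]
By the second equation, $(1-e_k)/(1-e_l)$ is invariant. It tends to one as $y\to\mathbf 0$, so $e_k=e_l$ and $\eta=H_k/H_l$. The first equation now reads $(H_k-H_l)e_k=0$. But $H_k-H_l=w_R(y^{(l)})-w_R(y^{(k)})$ is strictly increasing in $y_k$, so it is nonzero on a dense set. By continuity $e_k\equiv0$, that is, $w_l$ is independent of $y_k$.

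Every weight thus depends on own effort alone, so everyone is neutral. Lemmata \ref{lem:basic}(c) and \ref{lem:yu} give \eqref{eq:main}, and PH gives $b_j>0$ for all $j$.\qed

\subsection{Proof of Theorem \ref{thm:iie}}\label{apx:iie}
(if) The proof of Lemma \ref{lem:basic}(a) uses only $\sum_ip_i\leq1$. For $i,j\in M\in\M$ we have $p_i/p_j=g_i^M/g_j^M$ on $X^\circ$, so $M$ is autonomous. As in Appendix \ref{apx:logit}, everyone is neutral. The derivation of \eqref{eq:ratio} does not use full allocation. Hence $p_i(x)=\gamma(x)f_i(x_i)$ on $X^\circ$, with $\gamma>0$ and each $f_i$ continuous on $\R_+$. For $i\in M\in\M$,
\[
\frac{p_0(x)}{\gamma(x)}=f_i(x_i)\,\frac{1-\sum_{j\in M}g_j^M(x^M)}{g_i^M(x^M)}
\]
depends only on $x^M$. Every contestant is omitted by some member of $\M$, so $p_0/\gamma$ is a constant $z\geq0$. Summing the probabilities gives $\gamma=1/(z+\sum_jf_j)$. CON extends the formula to $X$, and SM makes each $f_j$ strictly increasing.

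(only if) If $\M$ is not doubly connected, the CSF \eqref{eq:exA} has $p_0=0$ and satisfies $\M$-IIE with $g_i^M=w_i/\sum_{j\in M}w_j$. Some odds between two contestants depend on a third effort, so it does not have the stated form.\qed

\end{document}
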